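# On the Eventual Exactness of Lagrangian Bounds: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuy showed that the Lagrangian bounds of a partly convex optimization problem become exact as the partition sets shrink to a point. His hypotheses are either that the data are lower semicontinuous and the convex variables range over a compact set, or that the data are continuous and some Lagrangian is coercive in the convex variables. We prove both cases by one short, self-contained argument. No minimax or separation theorem is invoked: the multiplier is obtained explicitly from the residual of a least squares problem. In the coercive case, continuity can be weakened to lower semicontinuity together with a local upper bound on the data at one value of the convex variables.

**Key words:** Branch and bound, Coercivity, Duality gap, Lagrangian bound, Least squares, Partly convex programming

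## 1. Introduction

Consider the *partly convex optimization problem*

$$\inf\{F(x,y)\mid G(x,y)\le 0,\ x\in C,\ y\in D\},\tag{GPC}$$

where $C\subset\mathbb R^n$ is nonempty and compact, $D\subset\mathbb R^p$ is nonempty, closed and convex, and $G=(G_1,\dots,G_m)$. Throughout, $F$ and the $G_i$ are real-valued and lower semicontinuous on $C\times D$, and convex in $y$ for each $x$.

Fixing $x$ leaves a convex program, whose value is

$$v(x)=\inf\{F(x,y)\mid G(x,y)\le 0,\ y\in D\}\qquad(\inf\emptyset=+\infty).$$

A branch and bound method therefore needs to subdivide only the $x$-space. To a partition set $M$ it may assign the *Lagrangian bound*

$$\beta(M)=\sup_{\lambda\in\mathbb R^m_+}\ \inf_{x\in M\cap C,\ y\in D}L(x,y,\lambda),\qquad L(x,y,\lambda)=F(x,y)+\langle\lambda,G(x,y)\rangle .$$

The method converges if $\beta(M)$ tends to $v(x^*)$ whenever $M$ shrinks to a point $x^*\in C$. Bounds with this property are called *eventually exact*.

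The use of partitioning to reduce the duality gap goes back to Falk [8]. It was developed for partly linear problems by Ben-Tal, Eiger and Gershovitz [1], and for wider classes by Dür and Horst [6] and Dür [5]. Tuy [12, Theorem 3] proved eventual exactness for (GPC) when $D$ is compact. His main result [12, Theorem 4] allows $D$ to be unbounded, provided that $F$ and $G$ are continuous and that every $x^*\in C$ satisfies

**(S)** *There is $\tilde\lambda\in\mathbb R^m_+$ such that $L(x^*,y,\tilde\lambda)\to+\infty$ as $y\in D$, $\|y\|\to\infty$.*

The proof of that result starts from a noncompact minimax theorem of [7]. It attaches a sequence of approximate minimizers to each pair consisting of a multiplier and a mixing parameter, shows that one of these sequences is unbounded, and reaches a contradiction through an iterated limit. Tuy returned to the subject in [13, 14], and studied the stability of saddle values in [15]. The convergence of dual functions under general perturbations is treated in [4]. Our comparison of proofs is with [12], as we have not examined the full texts of [13–15].

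The purpose of this note is to prove Tuy's theorem directly. We construct one multiplier at $x^*$ and check that it remains good nearby. Section 2 contains this argument, which needs only the Cauchy–Schwarz inequality, the definition of convexity and compactness. Section 3 deduces both of Tuy's theorems in a few lines and discusses the hypotheses. Section 4 treats two applications.

## 2. When Does One Multiplier Serve a Whole Neighborhood?

Norms are Euclidean. For a vector $u$, let $u^+$ have components $\max\{u_i,0\}$. Then

$$u\le u^+,\qquad u^+=0\iff u\le0,\qquad u\le w\ \Rightarrow\ \|u^+\|\le\|w\|.\tag{1}$$

A function on $D$ is *coercive* if it tends to $+\infty$ as $\|y\|\to\infty$ in $D$. A lower semicontinuous coercive function attains its minimum. If $D$ is compact, every function is coercive and (S) holds with $\tilde\lambda=0$.

In place of continuity we use the following condition at $x^*$, which continuous data satisfy for every choice of $y^0$:

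**(U)** *For some $y^0\in D$, the functions $F(\cdot,y^0)$ and $G_i(\cdot,y^0)$ are bounded above on a neighborhood of $x^*$ in $C$.*

**THEOREM 1.** *Let $x^*\in C$. Assume that $D$ is compact, or that* (S) *and* (U) *hold at $x^*$. Then for every real $a<v(x^*)$ there are $\lambda\in\mathbb R^m_+$ and a neighborhood $W$ of $x^*$ such that*

$$L(x,y,\lambda)>a\qquad\forall x\in W\cap C,\ \forall y\in D.\tag{2}$$

*Proof.* Put $H=(F-a,G)$, $f(y)=H(x^*,y)$ and $\sigma=(1,\tilde\lambda)$. By (S), the function $\langle\sigma,f\rangle$ is coercive.

*Step 1: the residual.* Since $\langle\sigma,f\rangle\le\langle\sigma,f^+\rangle\le\|\sigma\|\,\|f^+\|$, the lower semicontinuous function $\|f^+\|$ is coercive. Let $z\in D$ minimize it, and put $\mu=f(z)^+$. Then $\mu\ne0$, because $f(z)\le0$ would give $v(x^*)\le a$. For $y\in D$ and $0<t\le1$, convexity gives

$$f(z+t(y-z))\le(1-t)f(z)+tf(y)\le\mu+t(f(y)-\mu).$$

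By (1) and the minimality of $z$, it follows that $\|\mu\|^2\le\|\mu+t(f(y)-\mu)\|^2$. Expanding, dividing by $t$ and letting $t\to0$, we obtain

$$\langle\mu,f(y)\rangle\ge\|\mu\|^2>0\qquad\forall y\in D.\tag{3}$$

*Step 2: the multiplier.* For $N>0$ let $h=\langle\sigma+N\mu,H\rangle$, which is lower semicontinuous and convex in $y$. By (3),

$$h(x^*,y)\ge\langle\sigma,f(y)\rangle+N\|\mu\|^2 .$$

As $\langle\sigma,f\rangle$ is coercive and bounded below, we can fix $N$ so large that $h(x^*,\cdot)$ is *positive and coercive*. Write $\sigma+N\mu=\rho\,(1,\lambda)$, where $\rho\ge1$ and $\lambda\ge0$. Then $h=\rho\,(L(\cdot,\cdot,\lambda)-a)$, so (2) says that $h>0$ on $(W\cap C)\times D$.

*Step 3: the neighborhood.* If no $W$ has this property, there are $x^k\to x^*$ in $C$ and $y^k\in D$ with $h(x^k,y^k)\le0$. A cluster point $y$ of $\{y^k\}$ would satisfy $h(x^*,y)\le0$, which is impossible. This settles the case of compact $D$, and in the other case shows that $\|y^k\|\to\infty$.

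By (U) there is $b\ge0$ with $h(x^k,y^0)\le b$ for large $k$. By coercivity there is $R>0$ such that $h(x^*,\cdot)>b$ on the compact set $\Sigma=\{y\in D\mid\|y-y^0\|=R\}$. For large $k$ the segment $[y^0,y^k]$ meets $\Sigma$ at a point $w^k$, and $h(x^k,w^k)\le b$ by convexity. A cluster point $w\in\Sigma$ of $\{w^k\}$ then satisfies $h(x^*,w)\le b$, a contradiction. □

**REMARK 1.** The individual devices are known. Inequality (3) is a version of the convex theorem of the alternative of Fan, Glicksberg and Hoffman [9], and least squares residuals are an established way to prove such theorems for linear systems [2, 3]. Mixing a multiplier with $\tilde\lambda$, and cutting a segment back to bounded length, both occur in [12]. Step 3 is the usual reason why bounded level sets of convex functions are stable (compare [10, Chapter 7]).

The saving comes from how these devices are combined. Once the objective is treated as the additional constraint $F\le a$, condition (S) makes the least squares problem solvable, so no duality theorem is needed. The single addition of $\sigma$ then supplies both a positive weight on the objective and coercivity. Since $\lambda$ is fixed before $x$ varies, there is no family of sequences to control and no limit to take in the multipliers. Nor does the case $v(x^*)=+\infty$ need separate treatment.

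**REMARK 2.** An optimal multiplier at $x^*$ cannot in general replace the one in Step 2. Let $C=[0,1]$, $D=\mathbb R_+$, $F=y$, $G=1-(1+x)y$ and $x^*=0$. Then $v(0)=1$ and

$$L(x,y,\lambda)=\lambda+(1-\lambda(1+x))\,y .$$

The only optimal multiplier at $x^*$ is $\lambda=1$, and it gives $\inf_yL=-\infty$ for every $x>0$. With $\tilde\lambda=0$ and $0<a<1$, the construction above yields $\mu=\frac{1-a}{2}(1,1)$ and, for large $N$, a multiplier $\lambda\in(a,1)$. For this multiplier, (2) holds whenever $x\le(1-\lambda)/\lambda$.

## 3. Why are Lagrangian Bounds Eventually Exact?

A *filter collapsing to $x^*$* is a nested sequence of compact partition sets $M_k$, each meeting $C$, with $\bigcap_kM_k=\{x^*\}$. (As in [12], sets that miss $C$ have bound $+\infty$ and are discarded by the algorithm.) By compactness, $x^*\in C$, and each neighborhood of $x^*$ contains $M_k$ for all large $k$.

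**THEOREM 2.** *Let $\{M_k\}$ be a filter collapsing to $x^*$. Assume that $D$ is compact, or that* (S) *and* (U) *hold at $x^*$. Then*

$$\lim_{k\to\infty}\beta(M_k)=v(x^*),\tag{4}$$

*where the value $+\infty$ is allowed. In particular, the Lagrangian bounds are eventually exact if $D$ is compact, and also if $F$ and $G$ are continuous and* (S) *holds at every point of $C$.*

*Proof.* If $y\in D$ and $G(x^*,y)\le0$, then $L(x^*,y,\lambda)\le F(x^*,y)$ for all $\lambda\ge0$. Since $x^*\in M_k\cap C$, this gives $\beta(M_k)\le v(x^*)$. Given a real $a<v(x^*)$, take $\lambda$ and $W$ from Theorem 1. For large $k$ we have $M_k\subset W$, and hence $\beta(M_k)\ge a$. □

This contains Theorems 3 and 4 of [12], as well as Remark 3 there, which asks for (S) only at the limit point. The consequence for the algorithm is drawn as in [12, Theorem 2].

**COROLLARY 1.** *Let $\gamma$ be the optimal value of* (GPC). *In the setting of Theorem 2, suppose that $\beta(M_k)\le\gamma$ for all $k$, as happens when a set of least bound is always chosen for subdivision. Then $v(x^*)=\gamma$. If $\gamma$ is finite,* (GPC) *has an optimal solution of the form $(x^*,y^*)$.*

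*Proof.* By (4), $v(x^*)\le\gamma\le v(x^*)$. If $\gamma$ is finite, the closed set $\{y\in D\mid G(x^*,y)\le0\}$ is nonempty. On this set $F(x^*,\cdot)\ge L(x^*,\cdot,\tilde\lambda)$, so $F(x^*,\cdot)$ is coercive there and attains its minimum. □

**REMARK 3.** For unbounded $D$, condition (U) cannot simply be dropped. Let $C=[0,1]$, $D=\mathbb R_+$, $G\equiv0$, and

$$F(0,y)=y,\qquad F(x,y)=|xy-1/x|-1\quad(x>0).$$

This function is lower semicontinuous and convex in $y$, and (S) holds at every $x$. However, $F\ge-1$ and $F(x,x^{-2})=-1$ for $x>0$. Thus $\beta([0,\delta])=-1$ for all $\delta\in(0,1]$, while $v(0)=0$.

**REMARK 4.** For continuous $F$ and $G$, the same proofs apply to a constraint $G(x,y)\in-K$, where $K\subset\mathbb R^m$ is a closed convex cone. Here $G(x,\cdot)$ is assumed convex for the ordering defined by $K$, and all multipliers, including $\tilde\lambda$, lie in the dual cone $K^*$.

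To see this, put $Q=\mathbb R_+\times K$, read $u\le w$ as $w-u\in Q$, and define $u^+$ as $u$ minus its projection onto $-Q$. Then $u^+\in Q^*=\mathbb R_+\times K^*$, $u\le u^+$, and $\|u^+\|=\operatorname{dist}(u,-Q)$. The last formula shows that $\|u^+\|$ is continuous and vanishes exactly when $u\le0$. It also gives $\|u^+\|\le\|w\|$ when $u\le w$, since then $u-w\in-Q$. So (1) holds and Step 1 is unchanged. As $\sigma+N\mu\in Q^*$, we get $\lambda\in K^*$, and $h$ is continuous and convex in $y$. This is all that the remaining steps require.

## 4. Applications

We revisit the two classes of problems considered in [12].

I. *Pooling and blending.* The model of [1] has the form

$$\min\{\langle c,y\rangle\mid A(x)y\le b,\ y\ge0,\ x\in C\},$$

where $A(x)$ is continuous. The Lagrangian is affine in $y$, so it is coercive on $\mathbb R^p_+$ exactly when all its coefficients are positive. Hence (4) holds whenever $c+A(x^*)^T\tilde\lambda>0$ for some $\tilde\lambda\ge0$.

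II. *Matrix inequalities.* Consider

$$\min\Big\{\langle c,x\rangle+\langle d,y\rangle\ \Big|\ A_0(x)+\sum_{j=1}^py_jA_j(x)\preceq0,\ y\ge0,\ x\in C\Big\},$$

where the $A_j(x)$ are symmetric matrices depending continuously on $x$. Affine $A_j$ give bilinear matrix inequalities, to which Lagrangian bounds were applied in [11]. Take $K$ in Remark 4 to be the cone of positive semidefinite matrices. Then (4) holds, with matrix multipliers, whenever some $Z\succeq0$ satisfies

$$d_j+\operatorname{Tr}(ZA_j(x^*))>0,\qquad j=1,\dots,p.$$
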